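\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\NN}{\mathcal{NN}_{\mathbf{N},L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A short proof of the instability of fixed architectures]{A short proof of the instability of fixed architectures\\ ---\\ Adversarial attacks from two union bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bastounis, Hansen and Vla\v{c}i\'{c} proved that, for certain classification problems and a large enough random sample, every ReLU network of prescribed dimensions is fooled by a small universal perturbation. This happens even though one of these networks fits all the data, and a larger network is both accurate and stable. We give a short, self-contained proof of their theorem. The original argument counts the label changes in a sample from a Zipf law, using occupancy estimates, a conditioning argument and two concentration inequalities. We replace all of this by two union bounds. The new proof also gives more: fewer samples suffice, the constant is explicit, and the perturbations alter a single coordinate. The same construction yields a direct proof of the companion theorem that no randomised algorithm can compute approximate minimisers of the training problem.
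\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A neural network (NN) that classifies its data correctly can often be misled by a tiny change of the input \cite{Szegedy}, and one change may work for many inputs at once \cite{Universal}. Bastounis, Hansen and Vla\v{c}i\'{c} \cite{BHV} showed that on some problems no training method can prevent this, as long as the dimensions of the NN are fixed in advance. Their mechanism is easy to describe. The true label alternates along one coordinate, more often than the NN can follow. A faint copy of the label is stored in a second coordinate, so the NN can fit the data by reading the copy. The attack erases the copy.

Their proof is nevertheless long, mainly because the data are random. A single distribution must serve all architectures and all sample sizes, and a sample from it must be well separated while still showing many changes of label. This raises the following question:
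\begin{quote}
\emph{How much probability theory does the instability theorem need?}
\end{quote}
We show that the union bound is enough.

\subsection{Main theorems -- Instability and non-computability from one construction}

We prove both main results of \cite{BHV}, each in a slightly stronger form. No result from \cite{BHV} or from the rest of the literature is assumed.

\begin{itemize}[leftmargin=2em]
\item[(I)] \textbf{Theorem \ref{thm:main}} contains the instability theorem \cite[Thm.~2.2]{BHV}. We place the $k$th atom of the distribution at first coordinate $k^{-1/3}$, and take its mass to be the gap to the next such coordinate. With high probability the sample then contains \emph{all} of a long initial run of atoms, and no atom that is very close to its neighbours. The rest of the proof is deterministic.
\item[(II)] \textbf{Theorem \ref{thm:comp}} contains the non-computability theorem \cite[Thm.~3.5]{BHV}. It follows from the same deterministic lemmas, because an algorithm that halts has read only finitely many digits of its input.
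\end{itemize}

The statements are in \S\ref{sec:I} and \S\ref{sec:II}. In \S\ref{sec:previous} we say which ideas are borrowed and which steps have been removed. The proofs are in \S\ref{sec:proofs}.

\section{Main Results I -- Fixed dimensions force instability, although stable NNs exist}\label{sec:I}

Fix $d\geq 2$. A \emph{classification function} is a map $f:[0,1]^d\to\{0,1\}$. For $L\geq2$ and positive integer dimensions $\mathbf{N}=(N_L=1,N_{L-1},\dots,N_1,N_0=d)$, let $\NN$ consist of the maps
\[
W^L\circ\rho\circ W^{L-1}\circ\dots\circ\rho\circ W^1,
\]
where each $W^\ell:\real^{N_{\ell-1}}\to\real^{N_\ell}$ is affine and $\rho(t)=\max\{t,0\}$ acts on each coordinate. The dimensions matter only through the number
\[
P=(N_1+1)\cdots(N_{L-1}+1)\geq 2.
\]
The class $\mathcal{CF}_r$ of cost functions consists of the maps $\mathcal{R}:\real^r\times\real^r\to[0,\infty]$ that vanish exactly on the diagonal. A finite set $X\subset[0,1]^d$ belongs to the family $\mathcal{S}^f_\sigma$ of \emph{well-separated and stable sets} if its distinct points are at $\ell^\infty$-distance at least $2\sigma$, and $f(y)=f(x)$ whenever $x\in X$, $y\in[0,1]^d$ and $\|y-x\|_\infty<\sigma$. These definitions agree with those of \cite{BHV}. We write $r\vee s=\max\{r,s\}$.

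\begin{theorem}[Instability for fixed dimensions]\label{thm:main}
Let $C=360$ and $\varepsilon(t)=(Ct)^{-4}$. There is an uncountable set $\mathcal{C}_1$ of classification functions such that, given $f\in\mathcal{C}_1$, a norm $\|\cdot\|$ on $\real^d$ and $\epsilon>0$, uncountably many distributions $\mathcal{D}$ on $[0,1]^d$ have the following property. Take any dimensions $(\mathbf{N},L)$, any $p\in(0,1)$ and any positive integers $q,r,s$ satisfying
\begin{equation}\label{eq:size}
r+s\geq C\max\{p^{-3},(qP)^{3/2}\}.
\end{equation}
Draw $r$ training points $\cT=\{x^1,\dots,x^r\}$ and $s$ validation points $\cV$ independently from $\mathcal{D}$. Then, with probability greater than $1-p$, all three statements below hold.
\begin{itemize}[leftmargin=2em]
\item[(i)] \underline{\emph{(A perfect fit)}}. The sets $\cT$, $\cV$ and $\cT\cup\cV$ belong to $\mathcal{S}^f_{\varepsilon((r\vee s)/p)}$. Some $\phi\in\NN$ agrees with $f$ on $\cT\cup\cV$, and for every $\mathcal{R}\in\mathcal{CF}_r$ this $\phi$ minimises
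\begin{equation}\label{eq:cost}
\mathcal{R}\big(\{\varphi(x^j)\}_{j=1}^r,\{f(x^j)\}_{j=1}^r\big),\qquad \varphi\in\NN.
\end{equation}
\item[(ii)] \underline{\emph{(Universal attacks on every NN of these dimensions)}}. For every $\hat\phi\in\NN$ and every monotonic $g:\real\to\real$, there are a set $\tilde\cT\subset\cT\cup\cV$ of $q$ distinct points and uncountably many $\eta\in\real^d$ with $\|\eta\|<\epsilon$ and $|\supp(\eta)|=1$ such that, for all $x\in\tilde\cT$,
\[
x+\eta\in[0,1]^d,\qquad f(x+\eta)=f(x),\qquad |g(\hat\phi(x+\eta))-f(x+\eta)|\geq 1/2.
\]
\item[(iii)] \underline{\emph{(A stable and accurate NN of other dimensions)}}. Some ReLU network $\psi$ with one hidden layer agrees with $f$ at every point of $[0,1]^d$ whose $\ell^\infty$-distance from $\cT\cup\cV$ is at most $\varepsilon((r\vee s)/p)$.
\end{itemize}
The same holds if \eqref{eq:size} is replaced by the weaker condition
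\begin{equation}\label{eq:weak}
r+s>8m^{4/3}\log(2m/p),\qquad\text{where } m=P+4q.
\end{equation}
\end{theorem}

\subsection{Interpreting Theorem \ref{thm:main}}

\begin{itemize}[leftmargin=2.3em]
\item[(I)] \underline{\emph{The quantifiers are the original ones}}. As in \cite{BHV}, the constant $C$ and the function $f$ do not depend on $\epsilon$ or on the norm. The distribution does not depend on $\mathbf{N}$, $L$, $p$, $q$, $r$ or $s$. One event serves all $\hat\phi$ and $g$, so these may be chosen after seeing the data.
\item[(II)] \underline{\emph{Fewer samples suffice}}. Up to the logarithm, \eqref{eq:weak} replaces $(qP)^{3/2}$ by $(P+4q)^{4/3}$. It depends only logarithmically on $1/p$.
\item[(III)] \underline{\emph{One coordinate suffices}}. The bound in \cite{BHV} is $|\supp(\eta)|\leq2$. Our perturbations alter only $x_2$. The network $\psi$ that we construct reads only $x_1$, so they do not affect it.
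\end{itemize}

\section{Main Results II -- Approximate minimisers exist but cannot be computed}\label{sec:II}

For $\epsilon,\hat\epsilon>0$, let $\mathcal{CF}_r^{\epsilon,\hat\epsilon}$ consist of those $\mathcal{R}\in\mathcal{CF}_r$ for which $\mathcal{R}(v,w)\leq\epsilon$ implies $\|v-w\|_\infty\leq\hat\epsilon$. A \emph{solution} for the training set $\cT=\{x^1,\dots,x^r\}$ is a vector $\{\phi(x^j)\}_{j=1}^r$, where $\phi\in\NN$ has cost \eqref{eq:cost} at most the infimum plus $\epsilon$. Solutions always exist, as the cost is bounded below.

\subsection{Algorithms with inexact input}

An algorithm sees $\cT$ through an \emph{oracle}, which answers the query $(i,j,n)$ with an element of $2^{-n}\mathbb{Z}$ at distance at most $2^{-n}$ from $x^j_i$. Fix an enumeration of the queries. Given an oracle, a \emph{randomised algorithm} performs a random run, which either fails to halt or outputs a vector in $\real^r$. We use only two properties.
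\begin{itemize}[leftmargin=2.5em]
\item[(A1)] A halting run makes finitely many queries.
\item[(A2)] For $M\in\mathbb{N}$ and a Borel set $B\subset\real^r$, the event that the run outputs a vector in $B$ and makes no query beyond the first $M$ in the enumeration is measurable. Its probability depends only on the oracle's answers to those $M$ queries.
\end{itemize}
Randomised Turing and Blum--Shub--Smale machines have these properties. So do the randomised general algorithms of \cite[\S5.4]{BHV}. For them, (A1) is part of the definition, and the event in (A2) is measurable by axioms (Pi) and (Pii). If two oracles agree on the first $M$ queries, this event is the same set of deterministic algorithms for both, and axiom (Piii) gives it the same probability.

\subsection{The non-computability theorem}

Put $\varepsilon'(r)=[(4r+3)(4r+4)]^{-1}$.

\begin{theorem}[No algorithm computes a solution]\label{thm:comp}
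The set $\mathcal{C}_1$ in Theorem \ref{thm:main} can be chosen so that the following also holds. Take any $f\in\mathcal{C}_1$, dimensions $(\mathbf{N},L)$, integer $r\geq P+2$, $\epsilon>0$, $\hat\epsilon\in(0,1/2)$, $\mathcal{R}\in\mathcal{CF}_r^{\epsilon,\hat\epsilon}$ and randomised algorithm $\Gamma$. Then uncountably many training sets $\cT\in\mathcal{S}^f_{\varepsilon'(r)}$ of size $r$ have an oracle on which, with probability at least $1/2$, the algorithm $\Gamma$ either fails to halt or outputs a vector at $\ell^\infty$-distance at least $1/4-\hat\epsilon/2$ from every solution for $\cT$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem 3.5 of \cite{BHV} assumes $r\geq3P$, which implies $r\geq P+2$. It asserts an error of at least $1/4-3\hat\epsilon/4$ with probability greater than any given $p<1/2$, where failure to halt counts as an infinite error. It also allows the $\ell^1$ and $\ell^2$ norms, which dominate the $\ell^\infty$ norm. It therefore follows from Theorem \ref{thm:comp}.
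\end{remark}

\section{Connection to previous work}\label{sec:previous}

See \cite{Survey} for a survey of theorems on the inevitability of instability. We discuss only the work closest to our proof.

\begin{itemize}[leftmargin=2em]
\item[(i)] \textbf{\emph{The construction}}. The design of the example is due to Bastounis, Hansen and Vla\v{c}i\'{c} \cite{BHV}. From them we take the alternating slabs, the copy of the label in the second coordinate, the use of power-law masses, and the networks $\phi$ and $\psi$. We also follow them in using the pigeonhole principle to get uncountably many perturbations. An earlier version of their theorem, with non-random data, is reported by Thesing, Antun and Hansen \cite{False}, who call the copied label a false structure.

\item[(ii)] \textbf{\emph{The probabilistic step}}. The only earlier proof of the instability theorem that we know is the one in \cite{BHV}, and its core is Lemma 5.6 there. That lemma bounds the number of distinct sample values by quoted occupancy estimates and Chebyshev's inequality. It then conditions on the pattern of adjacent pairs in the ordered sample, shows that the remaining parities are independent, and applies Hoeffding's inequality to count the label changes. We never study the ordered sample. We count the errors of the NN on a fixed list of atoms, and check that the list has been drawn by the textbook coupon collector bound \cite[\S3.6]{MR}. Our choice of atoms and masses makes this compatible with the required separation. Remark \ref{rem:original} shows that a union bound also handles the distributions of \cite{BHV}.

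\item[(iii)] \textbf{\emph{Affine pieces and alternating labels}}. Lemma \ref{lem:line} is Telgarsky's argument for alternately labelled points \cite{Telgarsky}, combined with the known bound $P$ on the number of affine pieces along a line (see \cite{Serra} and the references there). It replaces Lemmas 5.4 and 5.5 of \cite{BHV}. Those lemmas keep a single affine piece and discard the others, which is why the product $qP$ appears in \eqref{eq:size}. We apply the lemma on a continuum of parallel lines, instead of shifting the points along one line. The first coordinate then stays fixed, and the true label is preserved automatically.

\item[(iv)] \textbf{\emph{Non-computability}}. The two kinds of training set in the proof of Theorem \ref{thm:comp} come from \cite{BHV}, where the conclusion is drawn from a general result on the Solvability Complexity Index hierarchy \cite[Prop.~9.5]{Smale9}. We carry out the underlying indistinguishability argument directly, and claim no novelty for the idea.

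\item[(v)] \textbf{\emph{Stable and unstable NNs of equal dimensions}}. Bastounis et al.\ \cite{Boundaries} construct distributions for which one architecture contains both stable and unstable accurate NNs. This is a different phenomenon from Theorem \ref{thm:main}(ii), which concerns every NN of the given dimensions.
\end{itemize}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The construction and two lemmas used in both proofs}

Write $z(t,h)=(t,h,0,\dots,0)\in\real^d$ and $e_2=z(0,1)$. For $k\geq1$ set
\[
t_k=k^{-1/3},\qquad w_k=t_k-t_{k+1},\qquad b_k=\begin{cases}0,&k\text{ odd},\\ 1,&k\text{ even}.\end{cases}
\]
The $w_k$ sum to $1$, and the mean value theorem gives
\begin{equation}\label{eq:gap}
w_k\geq\tfrac13(2k)^{-4/3}\geq t_k^4/8.
\end{equation}
Let $J_k=[\alpha_k,\beta_k]$ be the interval with centre $t_k$ and radius $t_k^4/16$. By \eqref{eq:gap} we have $\beta_{k+1}<\alpha_k$, so these intervals are disjoint. Define
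\[
\mathcal{C}_1=\big\{f:[0,1]^d\to\{0,1\}\;\big|\; f(x)=b_k\text{ whenever }x_1\in J_k,\ k\geq1\big\}.
\]
This set is uncountable, since $f$ may jump anywhere in the gap between two consecutive intervals. Fix $f\in\mathcal{C}_1$ from now on.

\begin{lemma}\label{lem:fit}
\begin{itemize}[leftmargin=2em]
\item[(a)] Let $\tau>0$. A set of points of $[0,1]^d$ whose first coordinates are distinct numbers $t_k\geq\tau$ belongs to $\mathcal{S}^f_\sigma$ whenever $0<\sigma\leq(\tau/2)^4$.
\item[(b)] For $h\in\real$ and $\delta>0$, some $\phi\in\NN$ satisfies $\phi(z(t_k,h+\delta b_k))=b_k$ for all $k$.
\end{itemize}
\end{lemma}

Thus the labels are easy to fit when the two classes lie on different lines. The second lemma says that they cannot be fitted when the classes lie on the same line.

\begin{lemma}\label{lem:line}
Let $\varphi\in\NN$, $h\in\real$ and $m\in\mathbb{N}$, and let $g:\real\to\real$ be monotonic. Then at least $(m-1-P)/2$ of the indices $k\leq m$ satisfy
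\begin{equation}\label{eq:error}
|g(\varphi(z(t_k,h)))-b_k|\geq1/2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
For (a), the intervals $[t_k-\sigma,t_k+\sigma]$ in question lie in the disjoint intervals $J_k$, over each of which $f$ is constant. For (b), take $\phi(x)=\rho((x_2-h)/\delta)$. One neuron of the first layer computes this nonnegative number, one neuron of each later layer passes it on, and all other weights and biases are zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:line}]
Feed $z(t,h)$ into $\varphi$. Suppose that the $N_\ell$ arguments of $\rho$ in layer $\ell$ are affine in $t$ on some closed interval. Each changes sign at most once, so the interval splits into at most $N_\ell+1$ closed intervals on which all outputs of that layer are affine. By induction on the layers, $[0,1]$ splits into at most $P$ closed intervals on which $\varphi(z(t,h))$ is affine in $t$.

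Let $c(t)=1$ if $g(\varphi(z(t,h)))\geq1/2$, and $c(t)=0$ otherwise. On each of these intervals $c$ is monotonic, so it changes value at most once. As neighbouring intervals share an endpoint, $c$ changes value at most $P$ times on $[0,1]$. Hence $c(t_k)=c(t_{k+1})$ for at least $m-1-P$ of the pairs $\{k,k+1\}\subset\{1,\dots,m\}$. The labels alternate, so each such pair contains an index $j$ with $c(t_j)\neq b_j$, and this index satisfies \eqref{eq:error}. An index lies in at most two pairs, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:sample}
Let $m,n\in\mathbb{N}$ and $p\in(0,1)$ satisfy $n>8m^{4/3}\log(2m/p)$. Draw $n$ independent copies of a random variable $X$ with $\pr(X=t_k)=w_k$. With probability greater than $1-p$, each of $t_1,\dots,t_m$ is drawn and every value drawn exceeds $p/(2n)$.
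\end{lemma}

\begin{proof}
By \eqref{eq:gap}, a given $t_k$ with $k\leq m$ is missed with probability
\[
(1-w_k)^n\leq\exp(-nm^{-4/3}/8)<p/(2m).
\]
The masses telescope, so $\pr(X\leq t_k)=t_k$ for all $k$. Hence a given draw is at most $p/(2n)$ with probability at most $p/(2n)$. The probabilities of these $m+n$ bad events sum to less than $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $n=r+s$ and $m=P+4q$. We first check that \eqref{eq:size} implies \eqref{eq:weak}. Let $u=\max\{p^{-3},(qP)^{3/2}\}$. Then $m\leq3qP\leq3u^{2/3}$ and $1/p\leq u^{1/3}$. Using $3^{4/3}<5$ and $\log u\leq9(u^{1/9}-1)$, we get
\[
8m^{4/3}\log(2m/p)\leq40u^{8/9}\log(6u)<40u^{8/9}\cdot9u^{1/9}=Cu.
\]
So we may assume \eqref{eq:weak}.

For $0<\delta<\min\{1,\epsilon/\|e_2\|\}$, let $\mathcal{D}_\delta$ give mass $w_k$ to the atom
\[
a^k=z(t_k,\delta b_k),\qquad k\geq1.
\]
These are uncountably many different distributions. Draw $\cT$ and $\cV$ from one of them. By Lemma \ref{lem:sample}, with probability greater than $1-p$ the set $\cT\cup\cV$ contains $a^1,\dots,a^m$, and all its points have first coordinate greater than $\tau=p/(2n)$. Assume that this event occurs. Since $n\leq2(r\vee s)$ and $C\geq8$, we have
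\begin{equation}\label{eq:margin}
\varepsilon((r\vee s)/p)\leq(\tau/2)^4.
\end{equation}

\textbf{Proof of (i).} The separation follows from Lemma \ref{lem:fit}(a) and \eqref{eq:margin}. Lemma \ref{lem:fit}(b) with $h=0$ gives a network $\phi\in\NN$ that agrees with $f$ at every atom. It has cost zero, so it is a minimiser.

\textbf{Proof of (ii).} For each $h\in(0,\delta)$, Lemma \ref{lem:line} with $\varphi=\hat\phi$ gives at least $\lceil(4q-1)/2\rceil=2q$ indices $k\leq m$ satisfying \eqref{eq:error}. Choose a set $A_h$ of $q$ of them with the same label. As $\{1,\dots,m\}$ has finitely many subsets, one set $A$ equals $A_h$ for uncountably many $h$. Let $b$ be its common label, and for these $h$ put
\[
\tilde\cT=\{a^k\mid k\in A\},\qquad \eta=(h-\delta b)e_2.
\]
Since $0<|h-\delta b|<\delta$, we have $|\supp(\eta)|=1$ and $\|\eta\|<\epsilon$. For $k\in A$, the point $a^k+\eta=z(t_k,h)$ lies in $[0,1]^d$, and $f(a^k+\eta)=b_k=f(a^k)$. So \eqref{eq:error} is the required inequality.

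\textbf{Proof of (iii).} Let $K$ be the largest index of an atom in $\cT\cup\cV$, and define
\[
\psi(x)=b_K+\sum_{k=1}^{K-1}(b_k-b_{k+1})\,\frac{\rho(x_1-\beta_{k+1})-\rho(x_1-\alpha_k)}{\alpha_k-\beta_{k+1}}.
\]
If $x_1\in J_j$ with $j\leq K$, the $k$th fraction is $0$ for $k<j$ and $1$ for $k\geq j$, so $\psi(x)=b_j=f(x)$. By \eqref{eq:margin}, this covers every $x\in[0,1]^d$ within $\ell^\infty$-distance $\varepsilon((r\vee s)/p)$ of $\cT\cup\cV$.
\end{proof}

\begin{remark}[The original distributions]\label{rem:original}
Although it is not needed above, a union bound also gives part (ii) for the examples in \cite{BHV}. Their atoms have the same form as ours, for another decreasing sequence $(t_k)$, and Lemma \ref{lem:line} uses only that the sequence decreases. Their masses are at least $c_0k^{-3/2}$ for an absolute constant $c_0>0$. Put $j=P+2q+\lceil\log(2/p)\rceil\leq4\max\{qP,1/p\}$. If \eqref{eq:size} holds with $C\geq256/c_0$, then $nc_0(4j)^{-3/2}\geq4$. So the probability that some $j$ of the first $4j$ atoms are all missed is at most
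\[
\binom{4j}{j}\exp\big(-jnc_0(4j)^{-3/2}\big)\leq(16e^{-4})^j\leq e^{-j}\leq p/2.
\]
If fewer than $j$ are missed, Lemma \ref{lem:line} gives, for each $h$, at least $(4j-1-P)/2-(j-1)\geq2q$ sampled indices satisfying \eqref{eq:error}. The proof of (ii) then proceeds as before.
\end{remark}

\subsection{Proof of Theorem \ref{thm:comp}}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
For $h,\delta\in[0,1/2]$, let $\cT_{h,\delta}=\{z(t_k,h+\delta b_k)\}_{k=1}^r$. Its vector of labels is $\mathbf{b}=(b_1,\dots,b_r)$. It lies in $\mathcal{S}^f_{\varepsilon'(r)}$ by Lemma \ref{lem:fit}(a), because $\varepsilon'(r)\leq1/(16r^2)\leq(t_r/2)^4$. Its first point $z(1,h)$ determines $h$, so it suffices to find, for each $h$, one $\delta$ for which $\Gamma$ fails on $\cT_{h,\delta}$.

If $\delta=0$, every solution $v$ has $\|v-\mathbf{b}\|_\infty\geq1/2$, by Lemma \ref{lem:line} with $m=r\geq P+2$ and $g$ the identity. If $\delta>0$, the least cost is zero by Lemma \ref{lem:fit}(b), so every solution has $\|v-\mathbf{b}\|_\infty\leq\hat\epsilon$. Let
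\[
B=\{v\in\real^r\mid\|v-\mathbf{b}\|_\infty>1/4+\hat\epsilon/2\}.
\]
When $\delta=0$, an output outside $B$ is at distance at least $1/4-\hat\epsilon/2$ from every solution. When $\delta>0$, the same is true of an output in $B$.

Run $\Gamma$ on $\cT_{h,0}$ with an oracle that rounds to a nearest element of $2^{-n}\mathbb{Z}$. If it outputs a vector in $B$ with probability at most $1/2$, take $\delta=0$. Otherwise, by (A1) and continuity of measure, there is an $M$ such that the event in (A2) has probability greater than $1/2$. Each rounding error is strictly smaller than the permitted error, so the answers to the first $M$ queries are also valid for $\cT_{h,\delta}$ when $\delta>0$ is small enough. Extend them to an oracle for $\cT_{h,\delta}$. By (A2), on this oracle $\Gamma$ outputs a vector in $B$ with probability greater than $1/2$, as required.
\end{proof}

\end{document}
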